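\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz-cd}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\size}{\mathsf{size}}
\newcommand{\cosize}{\mathsf{cosize}}
\newcommand{\coal}{\mathsf{coal}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\Nest}{\boldsymbol{\mathsf{Nest}}}

\title{A Short Proof of the Correspondence Theorem\\ for CuTe Layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

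\begin{document}
\maketitle

\begin{abstract}
CuTe layouts describe where the entries of a tensor lie in GPU memory.
Carlisle, Shah, Stern and VanKoughnett showed that non-degenerate tractable
layouts correspond bijectively to the non-degenerate morphisms of standard form
in a category $\Nest$. We give a short proof of this theorem, correcting one
boundary case in the definition of standard form. We record a morphism by the
order of its arrows and the gaps between them. It encodes a given layout exactly
when these data satisfy one recurrence, and solving that recurrence yields
existence, uniqueness and the tractability condition together. We also reprove
the five accompanying theorems, on composition, coalesce, complement, logical
division and logical product, under the same or weaker hypotheses. All proofs
start from the definitions.
\end{abstract}

\tableofcontents

\section{Introduction}

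A GPU program addresses memory by a single integer, while the arrays it works on
have several indices. A \textbf{layout} translates the indices into the address.

For example, take a $3\times 20$ complex matrix stored row by row, with two
words to an entry. The real parts of its first four columns lie at the offsets
$40i+2j$:
\[
L=(3,4):(40,2)=
\begin{array}{|c|c|c|c|}\hline
0&2&4&6\\\hline 40&42&44&46\\\hline 80&82&84&86\\\hline
\end{array}
\]
An offset into the whole matrix is a four-digit number with radices $(2,4,5,3)$.
Its digits select the real or imaginary part, the column within a group of four,
the group, and the row. The layout $L$ writes $j$ into the second digit and $i$
into the fourth. Reading tuples from bottom to top, we draw this as
\[
\begin{tikzcd}[row sep=1,column sep=12]
 & & 3\\
 & & 5\\
4 \ar[rr,mapsto] & & 4\\
3 \ar[uuurr,mapsto] & & 2
\end{tikzcd}
\]
The unused radices $2$ and $5$ are the \textbf{gaps} of the diagram. Had we been
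given only $L$, we could have recovered them by solving
\[
2=c_1,\qquad 40=c_2\cdot(4\cdot 2).
\]
These equations have just one solution, and it gives a diagram because it is
integral. Our proof is this calculation, carried out for a general layout.

\subsection{Summary of main results}

Carlisle, Shah, Stern and VanKoughnett \cite{CSSV} regard such diagrams as the
morphisms of a category $\Nest$, and write $L_f$ for the layout encoded by $f$.
The six theorems below are theirs, and we keep their lettering. The first is the
correspondence theorem.

\begin{mainthm}[see \ref{thm:A}]
The map $f\mapsto L_f$ is a bijection from the non-degenerate $\Nest$-morphisms
of standard form onto the non-degenerate tractable layouts.
\end{mainthm}

One inequality in the printed definition of standard form must be changed from
$n>1$ to $n\geq 1$ for this map to be injective; see Remark~\ref{rem:boundary}.
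The other five theorems compare operations on morphisms with operations on
layouts.

\begin{mainthm}[see \ref{thm:B}]
For $f:S\to T$ non-degenerate and $g:T\to U$ arbitrary,
$L_{g\circ f}=L_g\circ L_f$.
\end{mainthm}

\begin{mainthm}[see \ref{thm:C}]
Every morphism $f$ satisfies $L_{\coal(f)}=\coal(L_f)$.
\end{mainthm}

\begin{mainthm}[see \ref{thm:D}]
For $f:S\to T$ injective, $\coal(L_{f^c})=\comp(L_f,\size(T))$.
\end{mainthm}

\begin{mainthm}[see \ref{thm:E}]
For $g:S\to T$ injective and $f:T\to U$ arbitrary,
$\coal(L_{f\oslash g})=\coal(L_f\oslash L_g)$.
\end{mainthm}

\begin{mainthm}[see \ref{thm:F}]
For $f$ injective, and $g$ a non-degenerate morphism into the domain of $f^c$,
we have $L_{f\otimes g}=L_f\otimes L_g$. Here the complement in $L_f\otimes L_g$
is taken with respect to any sufficiently large valid size
(Definition~\ref{def:divprod}).
\end{mainthm}

In each case we also show that the right-hand side exists. The injectivity in
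Theorems E and F is implicit in \cite{CSSV}, since the complement of a morphism
requires it. Theorems B, E and F are stated there for $f$ and $g$ both
non-degenerate.

\subsection{Organization}

Section~\ref{sec:layouts} defines layouts and their operations.
Section~\ref{sec:cat} defines $\Nest$ and proves the six theorems. The whole
proof of Theorem A is in Section~\ref{sec:corr}, and it needs only the
definitions in Sections~\ref{sec:layoutdefs} and~\ref{sec:catdefs}.
Section~\ref{sec:computations} applies the same lemmas to the composition
algorithm of \cite{CSSV}.

\subsection{Related work}

\begin{itemize}
\item \textbf{The original proof.} The definitions and statements we use come
from \cite{CSSV}, which contains the only earlier proof of Theorem A known to
us. That proof \cite[\S\S3.1.2, 3.2.2]{CSSV} builds a morphism from a sorting
permutation and checks it by a telescoping product. It shows by cases that
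encoded layouts are tractable, obtains uniqueness by comparing sets of prefix
products, and then transfers these results from flat to nested layouts. Here one
recurrence replaces all of these steps. The bijection itself is the same.

\item \textbf{The compatibility theorems.} In \cite{CSSV}, Theorem C is deduced
from a classification of layouts by their functions. Theorem D relies in
addition on a theory of compact layouts, a monotonicity lemma and a uniqueness
theorem for complements \cite[\S\S2.1.4--2.1.6]{CSSV}. We prove both by
comparing entries directly. For Theorem B, the uniqueness of composites and the
composition algorithm, we give condensed forms of the arguments of \cite{CSSV}.
We also follow that paper in deriving Theorems E and F from composition and
complement.

\item \textbf{Layout algebra.} CuTe is due to Cecka \cite{Cecka}. Shah
\cite{Shah} formalized its composition, complement and division. Our gap sizes
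are the quotients in the complement formula of \cite{Shah}. They reappear in the
standard representation of \cite{CSSV} and in the work of An and Zhou
\cite[\S6]{AZ}, who develop a different layout algebra. These numbers are
therefore well known. Our contribution is to use the gaps as coordinates on the
set of morphisms.

\item \textbf{Mixed radices.} The underlying digit systems are classical. They
are finite versions of de Bruijn's British number systems
\cite{deBruijn,Nathanson}. We need only the existence and uniqueness of digits.
\end{itemize}

\subsection{Notation}
\begin{align*}
\langle n\rangle &= \{1,\dots,n\},\\
[0,n) &= \{0,\dots,n-1\},\\
X\star Y &= \text{the tuple listing the entries of $X$ and then those of $Y$.}
\end{align*}

\section{Layouts and their algebra}\label{sec:layouts}

\subsection{Basic definitions}\label{sec:layoutdefs}

\begin{definition}
A \emph{nested tuple} is an integer or a finite, possibly empty, tuple of nested
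tuples. It is \emph{flat} if it is a tuple of integers. The integers occurring
in a nested tuple $S$, read from left to right, are its \emph{entries}. They
form the flat tuple $S^\flat=(s_1,\dots,s_m)$. We put
\[
\size(S)=s_1\cdots s_m,\qquad S_{<i}=s_1\cdots s_{i-1}\quad(1\le i\le m+1),
\]
where an empty product is $1$.
\end{definition}

\begin{definition}
A \emph{layout} $L=S:D$ consists of two nested tuples with the same parentheses:
a \emph{shape} $S$ with entries $s_i\geq1$, and a \emph{stride} $D$ with entries
$d_i\geq0$. The pairs $s_i:d_i$ are the \emph{entries} of $L$. We call $L$
\emph{non-degenerate} if $d_i=0$ whenever $s_i=1$. The \emph{concatenation} of
$L$ with $L'=S':D'$ is $(L,L')=(S,S'):(D,D')$.
\end{definition}

\begin{definition}
To \emph{sort} entries is to list them by increasing stride, breaking ties by
shape and then by position. A layout is \emph{tractable} if $sd$ divides $d'$
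whenever $s':d'$ immediately follows $s:d$ in the sorted list of its entries of
nonzero stride.
\end{definition}

\begin{definition}
By repeated division with remainder, each $x\in[0,\size(S))$ has a unique
expansion $x=\sum_i x_iS_{<i}$ with \emph{digits} $x_i\in[0,s_i)$. The
\emph{layout function} of $L=S:D$ is
\[
\Phi_L:[0,\size(S))\to\mathbb Z,\qquad \Phi_L(x)=\sum_i x_id_i.
\]
We put $\size(L)=\size(S)$ and $\cosize(L)=1+\max\Phi_L$.
\end{definition}

\subsection{Coalesce}

\begin{definition}
Consecutive entries $s_a:d_a,\dots,s_b:d_b$ form a \emph{run} if
$d_{i+1}=s_id_i$ for $a\le i<b$. To \emph{merge} the run is to replace it by the
single entry $s_a\cdots s_b:d_a$. The layout $\coal(L)$ is obtained by
flattening $L$, deleting the entries of shape $1$, and then merging each maximal
run. By convention, a result $(s):(d)$ is replaced by $s:d$, and a result
$():()$ by $1:0$. We call $L$ \emph{coalesced} if $\coal(L)=L$.
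\end{definition}

Write $L\sim L'$ if one can pass from $L$ to $L'$ by the following moves and
their inverses: changing the parentheses, deleting an entry of shape $1$, and
merging a run. In particular $L\sim\coal(L)$.

\begin{lemma}\label{lem:moves}
If $L\sim L'$, then $\Phi_L=\Phi_{L'}$ and $\coal(L)=\coal(L')$. In particular,
$\coal(L)$ is coalesced.
\end{lemma}

\begin{proof}
Neither $\Phi$ nor $\coal$ depends on parentheses or on entries of shape $1$,
whose digits are always $0$. So it suffices to consider merging two entries
$s:d$ and $s':sd$ with $s,s'>1$. Their digits $y,y'$ become the single digit
$y+sy'$, and $yd+y'sd=(y+sy')d$. Hence $\Phi$ is unchanged. The new entry
$ss':d$ has the stride of the first old entry, and the product of shape and
stride of the second. Hence the maximal runs are cut at the same places as
before, and they merge to the same entries.
\end{proof}

\subsection{Complements}

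\begin{definition}\label{def:comp}
Suppose $A$ is a layout and $N\geq1$. Let $s_1:d_1,\dots,s_r:d_r$ be the sorted
list of its entries of shape greater than $1$. Put $e_0=1$, $e_k=s_kd_k$ and
$d_{r+1}=N$. We call $A$ \emph{$N$-complementable} if $e_{k-1}$ divides $d_k$
for $1\le k\le r+1$. This forces every $d_k$ to be positive, and we then set
\begin{equation}\label{eq:comp}
\comp(A,N)=\coal\left(
\Bigl(\frac{d_1}{e_0},\dots,\frac{d_r}{e_{r-1}},\frac{N}{e_r}\Bigr):
(e_0,\dots,e_r)\right).
\end{equation}
\end{definition}

\begin{observation}\label{obs:N}
The layout $\comp(A,N)$ has size $N/\size(A)$. Only the last shape entry in
\eqref{eq:comp} involves $N$. So, by Lemma~\ref{lem:moves}, the layout functions
for two values of $N$ agree wherever both are defined.
\end{observation}

\subsection{Composition}

A nested tuple \emph{refines} $S$ if it results from replacing each entry $s_i$
by a nested tuple of size $s_i$. If the shape of a layout $C$ refines $S$, we
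write $C_i$ for the part of $C$ that stands in place of $s_i$.

\begin{definition}
Suppose $A$ and $B$ are layouts, and $A$ has shape $S$. A \emph{weak composite}
of $A$ and $B$ is a layout $C$ whose shape refines $S$ and which satisfies
$\Phi_C=\Phi_B\circ\Phi_A$. If moreover each $C_i$ is coalesced, we call $C$ the
\emph{composite} and write $C=B\circ A$.
\end{definition}

\begin{lemma}\label{lem:weak}
If $A$ and $B$ have a weak composite $W$, then $B\circ A$ exists, is unique, and
satisfies $B\circ A\sim W$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moves}, coalescing each $W_i$ gives a composite. For
uniqueness, note that $\Phi_{C_i}(x)=\Phi_C(xS_{<i})$, so it is enough to
recover a coalesced layout from its function $\Phi$. If its size is $1$, it is
$1:0$. Otherwise let $s:d$ be its first entry. Then $d=\Phi(1)$. A second stride
cannot equal $sd$, so $s$ is the least $x$ with $\Phi(x)\neq xd$, or the size if
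there is no such $x$. The remaining entries are recovered in the same way from
$x\mapsto\Phi(sx)$.
\end{proof}

\subsection{Logical division and logical product}

\begin{definition}\label{def:divprod}
Suppose $A$ and $B$ are layouts. Whenever the right-hand sides exist, we set
\begin{align*}
A\oslash B&=A\circ\bigl(B,\comp(B,\size(A))\bigr),\\
A\otimes B&=\bigl(A,\comp(A,N)\circ B\bigr).
\end{align*}
Here $N\geq\size(A)\cosize(B)$ is any integer for which $A$ is
$N$-complementable. By Observation~\ref{obs:N}, the choice of $N$ does not
matter.
\end{definition}

\begin{remark}
The definition in \cite[\S2.3.9]{CSSV} takes $N=\size(A)\cosize(B)$, and the
observation after it permits larger values. The two definitions agree whenever
the smallest value is valid. It need not be, as $A=(2):(2)$ and $B=(2):(0)$
show.
\end{remark}

\section{Categories of layouts}\label{sec:cat}

\subsection{Basic definitions}\label{sec:catdefs}

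\begin{definition}
The objects of $\Nest$ are the nested tuples of positive integers. Suppose
$S^\flat=(s_1,\dots,s_m)$ and $T^\flat=(t_1,\dots,t_n)$. A \emph{morphism}
$f:S\to T$ is given by a map
$\alpha:\langle m\rangle\to\langle n\rangle\cup\{*\}$ which takes no value in
$\langle n\rangle$ twice, and which satisfies $s_i=t_{\alpha(i)}$ whenever
$\alpha(i)\neq*$. We say that $f$ \emph{lies over} $\alpha$. Morphisms are
composed by composing these maps, with $*$ sent to $*$.
\end{definition}

\begin{definition}
The layout $L_f$ \emph{encoded} by $f$ has shape $S$ and strides
\[
d_i=T_{<\alpha(i)},\qquad\text{where } T_{<*}=0.
\]
\end{definition}

\begin{definition}
The morphism $f$ is \emph{injective} if $\alpha$ never takes the value $*$, and
\emph{non-degenerate} if $\alpha(i)=*$ whenever $s_i=1$. It has \emph{standard
form} if $T$ is flat and
\begin{enumerate}
\item if $n\geq1$, then $n$ is a value of $\alpha$;
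\item if $1\le j<n$ is not a value of $\alpha$, then $t_j\neq1$ and $j+1$ is a
value of $\alpha$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:boundary}
In \cite[\S3.1.2]{CSSV}, condition 1 is printed with $n>1$. Read literally, this
admits both $(2)\to()$ and $(2)\to(5)$. These are non-degenerate, and both
encode $(2):(0)$. The uniqueness proof given there uses the condition for all
$n\geq1$, so we take this to be the intended definition.
\end{remark}

\subsection{From morphisms to layouts}\label{sec:corr}

We first describe a morphism by data that can be chosen freely.

\begin{construction}
Suppose $f:S\to T$ lies over $\alpha$. List the indices not sent to $*$ as
$i_1,\dots,i_r$, so that $\alpha(i_1)<\dots<\alpha(i_r)$. Cutting $T^\flat$ at
their images gives
\begin{equation}\label{eq:gaps}
T^\flat=G_1\star(s_{i_1})\star G_2\star\cdots\star G_r\star(s_{i_r})\star G_{r+1}.
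\end{equation}
We call the list $(i_1,\dots,i_r)$ the \emph{order} of $f$, and the possibly
empty tuples $G_k$ its \emph{gaps}.

Conversely, any list of $r$ distinct indices and any $r+1$ flat tuples of
positive integers arise from exactly one morphism with domain $S$ and flat
codomain, since \eqref{eq:gaps} specifies both $T$ and $\alpha$. This morphism
has standard form exactly when
\begin{equation}\label{eq:std}
G_{r+1}=(),\quad\text{and every other gap is $()$ or $(c)$ with $c>1$.}
\end{equation}
\end{construction}

\begin{lemma}\label{lem:rec}
Suppose $f:S\to T$ has the order and gaps above, and $L$ is a layout with shape
$S$ and strides $d_i$. Put $e_0=1$ and $e_k=s_{i_k}d_{i_k}$. Then $L=L_f$ if and
only if $d_i=0$ for every unlisted $i$, and
\begin{equation}\label{eq:rec}
d_{i_k}=\size(G_k)\,e_{k-1}\qquad(1\le k\le r).
\end{equation}
\end{lemma}

\begin{proof}
For $L=L_f$, the number $e_{k-1}$ is the product of everything to the left of
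$G_k$ in \eqref{eq:gaps}, so the equations hold. They determine the strides one
after another, so they hold for no other $L$.
\end{proof}

\begin{theorem}\label{thm:A}
The map $f\mapsto L_f$ is a bijection from the non-degenerate morphisms of
standard form onto the non-degenerate tractable layouts.
\end{theorem}

\begin{proof}
The $i$th stride of $L_f$ is $0$ exactly when $\alpha(i)=*$, so $f$ is
non-degenerate exactly when $L_f$ is. Fix a non-degenerate layout $L$. We must
show that it is encoded by exactly one morphism of standard form if it is
tractable, and by none otherwise. To do so, we solve the equations of
Lemma~\ref{lem:rec} for the order and the gaps.

By \eqref{eq:rec}, every listed stride is positive. So the listed indices must
be those with $d_i\neq0$. These have $s_i>1$, so \eqref{eq:rec} forces
$d_{i_1}<\dots<d_{i_r}$. The only candidate for the order is therefore the one
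that sorts the entries of nonzero stride. For this order, the equations say that
\[
\size(G_k)=d_{i_k}/e_{k-1}\qquad(1\le k\le r).
\]
By definition, these positive quotients are all integers if and only if $L$ is
tractable. Finally, \eqref{eq:std} fixes $G_{r+1}$ and allows exactly one $G_k$
of each positive integer size.
\end{proof}

The solution just found is the morphism called the \emph{standard
representation} of $L$ in \cite{CSSV}.

\begin{example}
For $L=((3,7),4):((40,0),2)$, the order is $(3,1)$ and the quotients are $2/1$
and $40/8$. We obtain the morphism $((3,7),4)\to(2,4,5,3)$ over
$\alpha=(4,*,2)$. If the stride $40$ is changed to $20$, the second quotient
becomes $20/8$, and no morphism exists.
\end{example}

The recurrence also covers degenerate layouts, apart from uniqueness.

\begin{corollary}\label{cor:tractable}
A layout is encoded by some morphism if and only if it is tractable.
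\end{corollary}

\begin{proof}
For a tractable layout, the order and gaps found above still solve the
equations. Conversely, for $L=L_f$, equation \eqref{eq:rec} shows that
$s_{i_{k-1}}d_{i_{k-1}}$ divides $d_{i_k}$. So the nonzero strides weakly
increase along the order of $f$, and a tie can only follow an entry of shape
$1$. The pairs $s_{i_k}:d_{i_k}$ thus form the sorted list, and $L$ is
tractable.
\end{proof}

\subsection{Realization of morphisms}

The layout function of $L_f$ moves digits along the arrows of $f$.

\begin{lemma}\label{lem:digits}
Suppose $f:S\to T$ is a morphism. Then $\Phi_{L_f}$ takes values in
$[0,\size(T))$, and $\Phi_{L_{g\circ f}}=\Phi_{L_g}\circ\Phi_{L_f}$ for every
$g:T\to U$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ lie over $\alpha$ and $\beta$. In the sum
$\Phi_{L_f}(x)=\sum_{\alpha(i)\neq*}x_iT_{<\alpha(i)}$, no position of $T$ is
used twice, and $x_i<s_i=t_{\alpha(i)}$. So this sum is the digit expansion of
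an element of $[0,\size(T))$. Applying $\Phi_{L_g}$ to it gives
$\sum_i x_iU_{<\beta(\alpha(i))}=\Phi_{L_{g\circ f}}(x)$.
\end{proof}

\subsection{Operations on morphisms}

\subsubsection{Composition}

\begin{theorem}\label{thm:B}
If $f:S\to T$ is non-degenerate and $g:T\to U$ is any morphism, then
$L_{g\circ f}=L_g\circ L_f$.
\end{theorem}

\begin{proof}
The layout $L_{g\circ f}$ has shape $S$, so it is a weak composite by
Lemma~\ref{lem:digits}. Its entries of shape $1$ are $1:0$, because $f$ sends
them to $*$. Hence each of its entries is coalesced.
\end{proof}

\subsubsection{Coalesce}

\begin{definition}
Suppose $f:S\to T$ is a morphism. Flatten $S$ and $T$, delete their entries
equal to $1$, and let $\alpha$ be the induced map on the remaining positions.
Divide the domain into \emph{blocks}, keeping $i$ and $i+1$ together when
\begin{equation}\label{eq:block}
\alpha(i)=\alpha(i+1)=*,\qquad\text{or}\qquad
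\alpha(i)\neq*\ \text{ and }\ \alpha(i+1)=\alpha(i)+1.
\end{equation}
Replace each block by the product of its entries, and do the same to its image
if it has one. The resulting morphism is $\coal(f)$. By convention, a domain
$(s)$ is replaced by $s$, and a domain $()$ by the integer $1$, sent to $*$.
\end{definition}

\begin{theorem}\label{thm:C}
Every morphism $f$ satisfies $L_{\coal(f)}=\coal(L_f)$.
\end{theorem}

\begin{proof}
Deleting the entries equal to $1$ changes none of the remaining strides, so
assume there are no such entries. Then $0<T_{<1}<\dots<T_{<n+1}$. Now
$d_{i+1}=T_{<\alpha(i+1)}$, while $s_id_i$ is $0$ if $\alpha(i)=*$ and is
$T_{<\alpha(i)+1}$ otherwise. So \eqref{eq:block} is equivalent to
$d_{i+1}=s_id_i$, and the blocks are the maximal runs of $L_f$. Multiplying out
the images of the blocks does not change the product of the entries that precede
any one image. Hence each block receives the stride of its first entry, as it
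does in $\coal(L_f)$. The conventions for one block and for no blocks also
agree.
\end{proof}

\subsubsection{Complement}

\begin{definition}
Suppose $f:S\to T$ is injective. Its \emph{complement} is the inclusion of its
gaps,
\[
f^c:G_1\star\cdots\star G_{r+1}\to T,
\]
which sends each entry to its own position in \eqref{eq:gaps}.
\end{definition}

\begin{theorem}\label{thm:D}
Suppose $f:S\to T$ is injective and $N=\size(T)$. Then $L_f$ is
$N$-complementable, and $\coal(L_{f^c})=\comp(L_f,N)$.
\end{theorem}

\begin{proof}
Deleting an entry $s_i=1$ together with its image changes neither $N$, nor
$L_{f^c}$, nor the other entries of $L_f$. So assume that every $s_i>1$. By
\eqref{eq:rec}, the order of $f$ then sorts $L_f$, and
$d_{i_k}/e_{k-1}=\size(G_k)$. By \eqref{eq:gaps}, also $N/e_r=\size(G_{r+1})$.
Hence $L_f$ is $N$-complementable, and the layout being coalesced in
\eqref{eq:comp} has the entries
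\[
\size(G_k):e_{k-1}\qquad(1\le k\le r+1).
\]
If $G_k$ is empty, this entry has shape $1$. Otherwise, the entries of $L_{f^c}$
coming from $G_k$ form a run that starts at stride $e_{k-1}$, and merging the
run gives this entry. Lemma~\ref{lem:moves} finishes the proof.
\end{proof}

\subsubsection{Logical division}

If $g:S\to T$ and $h:S'\to T$ hit no common position of $T$, they combine to a
morphism $(g,h):(S,S')\to T$. Each stride depends only on the position hit, so
$L_{(g,h)}=(L_g,L_h)$.

\begin{definition}
For $g:S\to T$ injective and $f:T\to U$, we set $f\oslash g=f\circ(g,g^c)$.
\end{definition}

\begin{theorem}\label{thm:E}
Suppose $g:S\to T$ is injective and $f:T\to U$ is any morphism. Then
$L_f\oslash L_g$ exists, and $\coal(L_{f\oslash g})=\coal(L_f\oslash L_g)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:D}, the layout $L_f\oslash L_g$ is defined as $L_f\circ K$,
where
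\[
K=(L_g,\coal(L_{g^c}))\sim L_{(g,g^c)}.
\]
By Lemmas~\ref{lem:moves} and~\ref{lem:digits}, the layout
$L_{f\oslash g}=(L_{f\circ g},L_{f\circ g^c})$ has the required function
$\Phi_{L_f}\circ\Phi_K$. It remains to adjust its shape.

The component $L_{f\circ g^c}$ has the same shape as $L_{g^c}$. Delete its
entries of shape $1$, and put parentheses around each group of positions that is
merged in $\coal(L_{g^c})$. If no entries remain, use $1:0$. This turns
$L_{f\oslash g}$ into a layout $W\sim L_{f\oslash g}$ whose shape refines that
of $K$. So $W$ is a weak composite of $K$ and $L_f$. By Lemma~\ref{lem:weak},
$L_f\circ K$ exists and $L_f\circ K\sim L_{f\oslash g}$. Now apply
Lemma~\ref{lem:moves}.
\end{proof}

\subsubsection{Logical products}

\begin{definition}
Morphisms $f$ and $g$ are \emph{product admissible} if $f$ is injective and the
codomain of $g$ is the domain of $f^c$. We then set $f\otimes g=(f,f^c\circ g)$.
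\end{definition}

\begin{theorem}\label{thm:F}
Suppose $f$ and $g$ are product admissible and $g$ is non-degenerate. Then
$L_f\otimes L_g$ exists in the sense of Definition~\ref{def:divprod}, and it
equals $L_{f\otimes g}$.
\end{theorem}

\begin{proof}
Write $f:S\to T$ and $g:U\to V$, and put $N=\size(T)=\size(S)\size(V)$.
Lemma~\ref{lem:digits} gives $\cosize(L_g)\le\size(V)$, so
$N\geq\size(L_f)\cosize(L_g)$. By Theorem~\ref{thm:D} and Lemma~\ref{lem:moves},
$\comp(L_f,N)$ exists and has the same layout function as $L_{f^c}$. A composite
$B\circ A$ depends on $B$ only through $\Phi_B$, so Theorem~\ref{thm:B} gives
\[
L_{f\otimes g}=(L_f,L_{f^c\circ g})=(L_f,L_{f^c}\circ L_g)
=(L_f,\comp(L_f,N)\circ L_g).\qedhere
\]
\end{proof}

\section{Computations}\label{sec:computations}

\subsection{The composition algorithm}

To compose tractable layouts $A$ and $B$, the algorithm of \cite[\S4.1.3]{CSSV}
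encodes $A$ and $\coal(B)$ by morphisms. This is possible by
Corollary~\ref{cor:tractable} and Theorem~\ref{thm:C}. It then tries to split
their entries until the morphisms can be composed. We verify its output in the
case that a suitable splitting is found.

\begin{construction}
Suppose $f:S\to T$ and $g:U\to V$ lie over $\alpha$ and $\beta$. A \emph{mutual
refinement} consists of refinements $T'$ of $T$ and $U'$ of $U$ such that
$(T')^\flat$ is an initial segment of $(U')^\flat$. It gives two composable
morphisms.
\begin{itemize}
\item To form $f':S'\to U'$, replace each $s_i$ with $\alpha(i)\neq*$ by the
nested tuple that replaces $t_{\alpha(i)}$ in $T'$. Send its entries to their
positions in $T'$, viewed as positions in $U'$. Send the other entries to $*$.
\item To form $g':U'\to V'$, replace each $v_{\beta(j)}$ with $\beta(j)\neq*$ by
the nested tuple that replaces $u_j$ in $U'$. Send the entries of that tuple to
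their copies in $V'$. Send the other entries to $*$.
\end{itemize}
\end{construction}

\begin{theorem}
Suppose $L_f=A$ and $L_g=\coal(B)$, and a mutual refinement is given. Then
$L_{g'\circ f'}$ is a weak composite of $A$ and $B$.
\end{theorem}

\begin{proof}
The entries that replace a given entry of $S$ are sent to consecutive positions
or to $*$, so they form a run in $L_{f'}$. Refining preserves the product of the
entries before these positions, so the run merges to the original entry of
$L_f$. (An empty replacement just deletes an entry of shape $1$.) Hence
$L_{f'}\sim A$, and likewise $L_{g'}\sim L_g\sim B$. Lemmas~\ref{lem:moves}
and~\ref{lem:digits} give $\Phi_{L_{g'\circ f'}}=\Phi_B\circ\Phi_A$, and $S'$
refines $S$.
\end{proof}

\begin{example}
The layouts $A=(2,6):(6,1)$ and $B=(3,8):(8,1)$ are encoded by the
transpositions $(2,6)\to(6,2)$ and $(3,8)\to(8,3)$. Take $T'=((3,2),2)$ and
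$U'=(3,(2,2,2))$. Then $g'\circ f':(2,(3,2))\to((2,2,2),3)$ lies over $(2,4,1)$.
Both parts of the layout it encodes are already coalesced, so
\[
B\circ A=(2,(3,2)):(2,(8,1)).
\]
\end{example}

\end{document}
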